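# OPTIMAL CONVERGENCE RATE BOUNDS FOR INVARIANT SUBSPACES FROM AN ARBITRARY INITIAL BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many products with a complex matrix $A$ are needed to turn a given block of vectors into an accurate approximation of a $p$-dimensional invariant subspace. The block may have any number of columns and any orientation, and $A$ need not be Hermitian. We assume resolvent bounds that separate the wanted eigenvalues from a given set containing the unwanted ones. We also assume that the block is normalized and that none of its directions has converged yet. One explicit determinant then defines a number $N$ such that, in large dimension, every adaptive randomized method needs $N-p$ products in the worst case. A single-vector Arnoldi method with random feedback through the block needs only $N$ products if the wanted eigenvectors are well conditioned, e.g., if $A$ is Hermitian, and $2N$ products in general. The factor 2 cannot be reduced. The bounds are nonasymptotic and hold up to polynomial factors in the tolerance. For the largest eigenvalues of a Hermitian matrix, with $p$ and the gap fixed and angles at most $\pi/4$, majorization turns $N$ into an asymptotically exact cost formula involving all principal angles.

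**Key words.** Majorization, principal angles, invariant subspace, block Lanczos method, Arnoldi method, matrix-vector complexity, Green function, nonnormal matrix.

## 1. Introduction.

Convergence rate bounds for subspace iterations and the block Lanczos method traditionally describe the initial subspace by a single angle, e.g., [13]. Knyazev and Argentati [9] use majorization to bring in all principal angles; see also [16]. Their bounds suggest that a subspace with many small angles should be cheaper to improve. These bounds, however, concern one scalar function of $A$ applied to the whole block. A method is free to multiply only selected vectors, to select them adaptively, and to exploit the spacing of the wanted eigenvalues. We ask what the best method can do with a given block.

Under the assumptions of section 2, Theorem 2.1 answers this question with leading constant 1 if the wanted eigenvectors are well conditioned, and within a factor 2 otherwise. The answer depends on the whole wanted component of the block. It is attained by one method that knows neither this component nor the wanted eigenvalues. Section 3 returns to the Hermitian setting of [9] and finds the asymptotic cost for prescribed angles.

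The closest earlier results known to us concern Hermitian matrices without a given initial block. Simchowitz, El Alaoui, and Recht [14] prove a lower bound of order $p\log n/\sqrt{\rm gap}$ for $p$ nearly equal eigenvalues of an $n\times n$ matrix; see also [1]. Meyer, Musco, and Musco [11] show that a single random vector can compete with a block, and that a random perturbation of $A$ removes the dependence on small gaps. Kressner and Shao [10] find the sharp gap exponent for small Gaussian blocks. For nonnormal matrices, upper bounds for one initial vector are obtained by potential theory in [2]. For linear systems, lower bounds for all methods are proved in [4, 6], in [4] by means of Green functions.

We borrow three ideas. The reduction of adaptive methods to Krylov methods by rotational invariance follows [5], but we need a version that preserves the number of products. The reduction of several inputs to one by feedback is Heymann's idea [8] in control theory. The $\bar\partial$ argument in subsection 2.2 is modeled on Wolff's proof of the corona theorem [7, Chapter VIII].

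## 2. Convergence Rate Bounds for an Arbitrary Initial Block.

We work in $\mathbb C^n$ in exact arithmetic. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $S(\cdot)$ for the vector of singular values, $M^+$ for the pseudoinverse, and $[M_1;M_2]$ for stacked blocks. A Gaussian matrix has independent standard complex normal entries.

Let $\kappa\ge1$, $p\ge1$, and $q\ge0$. The unwanted eigenvalues lie in a compact subset $E$ of the closed unit disk, with positive capacity and connected complement. Let $G(z,w)$ be the Green function of the complement and $g(z)=G(z,\infty)$; see [12]. The wanted part of $A$ is a matrix $\Lambda\in\mathbb C^{p\times p}$ with eigenvalues $\lambda_1,\dots,\lambda_p$. The wanted part of the block is a matrix $U\in\mathbb C^{p\times q}$. We assume

$$
g(z)^2\le\kappa\operatorname{dist}(z,E)\ \ (z\notin E),\qquad \|\Lambda\|\le1,\qquad \|(z-\Lambda)^{-1}\|\le\kappa\ \ (z\in E). \tag{2.1}
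$$

The first condition implies that the Green functions tend to zero at $E$. For a segment $[a,b]$ we have $\cosh g(z)=(|z-a|+|z-b|)/|b-a|$. By monotonicity of $g$ in $E$, the condition thus holds whenever $E$ is a union of segments of length at least $4/\kappa$.

The class $\mathcal C$ consists of the pairs $A\in\mathbb C^{n\times n}$, $Y\in\mathbb C^{n\times q}$ with $\|A\|\le 1$ and the following properties. There is a projector $P$ commuting with $A$, whose range $\mathcal X$ has an orthonormal basis $X$ such that

$$
AX=X\Lambda,\qquad PY=XU,\qquad \|(I-P)Y\|\le1. \tag{2.2}
$$

The spectrum of $A$ on $\ker P$ lies in $E$. The reduced resolvent $R(z)=(z-A)^{-1}(I-P)$, which is holomorphic off $E$, satisfies $\|R(z)\|\le\kappa/\operatorname{dist}(z,E)$. Letting $z\to\infty$ gives $\|I-P\|\le\kappa$. The last condition in (2.2) says that the block is scaled according to its known accuracy.

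In the subclass $\mathcal C_0$, the projector $P$ is orthogonal, $A$ is normal on $\ker P$, and $(I-P)Y$ has orthonormal columns. If $\Lambda$ is Hermitian and $E$ is real, all matrices $A$ in $\mathcal C_0$ are Hermitian.

A *method* receives $Y$, chooses vectors $v_1,\dots,v_m$ adaptively and possibly at random, and sees the products $Av_j$. It has no other access to $A$ or $A^H$, but it may know $E$, $\Lambda$, and $U$. It returns a $p$-dimensional subspace. Its *error* is the sine of the largest angle between this subspace and $\mathcal X$.

The function

$$
h(z)=\sum_{j=1}^pG(z,\lambda_j)+\log|\det(z-\Lambda)|
$$

extends harmonically to $\mathbb C\setminus E$ and equals $p\log|z|+O(1)$ at infinity. For a positive semidefinite matrix $\Sigma$ we define $K_\Sigma(z)=(z-\Lambda)(z-\Lambda)^H+\Sigma$ and

$$
V_\Sigma(z)=h(z)-\tfrac12\log\det K_\Sigma(z),\qquad N_\Sigma=\sup_{z\in\mathbb C\setminus E}\frac{V_\Sigma(z)-1}{g(z)}. \tag{2.3}
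$$

Both quantities are nonincreasing in $\Sigma$. For $\Sigma=\eta^2UU^H$ we have

$$
V_\Sigma(z)=\sum_jG(z,\lambda_j)-\tfrac12\sum_j\log\left(1+\eta^2s_j^2\right),\qquad [s_j]=S\left((z-\Lambda)^{-1}U\right). \tag{2.4}
$$

Informally, each wanted eigenvalue demands one Green function, the block cuts off its pole, and each product supplies one copy of $g$. We set

$$
N(\varepsilon)=N_\Sigma\quad\text{for}\quad\Sigma=\varepsilon^2\left(UU^H+I/n\right).
$$

The term $I/n$ accounts for random vectors, which are available to every method.

**Theorem 2.1.** *There is an absolute constant $c$ such that the following holds under (2.1) for all $m\ge1$ and $\varepsilon>0$, with $C=c\,(\kappa(m+p+q))^c$.*

*(a) Let $\varepsilon(1+\|U\|)\le1$, $n\ge C$, and $m<N(\varepsilon)-p$. For every method using $m$ products, there is a pair in $\mathcal C_0$ on which its error exceeds $\varepsilon/C$ with probability at least $0.9$.*

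*(b) Let $\varepsilon(1+\|U\|)\le1/C$ and $m\ge2N(\varepsilon)$. The method of subsection 2.2, which uses $m$ products and knows neither $\Lambda$ nor $U$, has error at most $C\varepsilon$ with probability at least $0.9$ on every pair in $\mathcal C$.*

*(c) If $\Lambda$ has an eigenvector matrix with condition number at most $\kappa$, in particular if $\Lambda$ is normal, then $m\ge N(\varepsilon)$ suffices in (b).*

Below, $C$ denotes any quantity of the form in the theorem, and $c$ may change from line to line. The proof has two main parts. First, we show that every successful method yields a polynomial identity whose minors have low degree. Second, we show that one random Krylov subspace succeeds whenever the resulting determinant inequality holds, with twice as many steps in case (b).

### 2.1. A Lower Bound for All Methods.

**Lemma 2.2.** *Let $n\ge C$ and $k=m+p$. Suppose that a method using $m$ products has error at most $\delta\le1/2$ with probability at least $0.1$ on every pair in $\mathcal C_0$. Then there are a matrix $\widehat U=[U,U']$ with $\|U'\|^2\le50pk/n$ and matrix polynomials $\Xi,\Phi$ of degree less than $k$ such that*

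$$
(z-\Lambda)\Xi(z)+\widehat U\Phi(z)=I_p,\qquad \max_{z\in E}\|\Phi(z)\|\le4k^{3/2}\delta, \tag{2.5}
$$

*and every $p\times p$ minor of $[\Xi;\Phi]$ has degree at most $m$.*

*Proof.* We extend the method by $p$ products with a basis of its output. The output then lies in the span of $v_1,\dots,v_k$.

Let $x_1,\dots,x_k\in E$ maximize the modulus of the Vandermonde determinant, so that their Lagrange polynomials are bounded by 1 on $E$. Write $n-p=n_1+\dots+n_k$ with $n_l\ge n/(2k)$, and choose $O_l\in\mathbb C^{n_l\times q}$ with orthonormal columns. Put

$$
A_0=\operatorname{diag}(\Lambda,x_1I_{n_1},\dots,x_kI_{n_k}),\qquad Y_0=[U;k^{-1/2}O_1;\dots;k^{-1/2}O_k].
$$

We run the method on $(QA_0Q^H,QY_0)\in\mathcal C_0$, where $Q$ is a Haar distributed unitary matrix independent of the random seed of the method.

We claim that there is a Gaussian matrix $\Gamma=[\gamma_1,\dots,\gamma_k]$ such that the vectors $\tilde v_j=Q^Hv_j$ satisfy

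$$
\tilde v_j\in\operatorname{span}\{Y_0,\gamma_1,\dots,\gamma_j,A_0\tilde v_1,\dots,A_0\tilde v_{j-1}\}. \tag{2.6}
$$

Let $\mathcal V$ be spanned by $Y$ and all $v_i,Av_i$ with $i<j$. We condition on the seed, these vectors, the earlier $\gamma_i$, and the restriction of $Q^H$ to $\mathcal V$. Inductively, $Q$ is uniform among the unitary matrices with this restriction.

If $v_j\in\mathcal V$, we draw $\gamma_j$ independently. Otherwise, let $e$ be the normalized component of $v_j$ orthogonal to $\mathcal V$. Then $Q^He$ is uniform on the unit sphere of $(Q^H\mathcal V)^\perp$. With auxiliary randomness, we can represent it as the normalized projection of a Gaussian vector $\gamma_j$ independent of the past. In both cases (2.6) holds. Revealing $Q^He$ and then $Av_j=Q(A_0\tilde v_j)$ only reveals $Q^H$ and $Q$ on vectors that are already determined. Conditional uniformity therefore persists, which proves the claim.

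Let $\widehat Y=[Y_0,\Gamma/\sqrt n]$ have block rows $\widehat U=[U,U']$ and $\widehat Y_1,\dots,\widehat Y_k$. By Markov's inequality, $\|U'\|^2\le50pk/n$ with probability at least $0.98$. Each matrix $\widehat Y_l^H\widehat Y_l$ has mean at least $I/(2k)$, and its entries have variance at most $1/n$. Hence all these matrices are at least $I/(4k)$, except with probability at most $16k^3(q+k)^2/n\le0.02$. We fix an outcome for which these bounds hold and the method succeeds.

By (2.6), $Z=[\tilde v_1,\dots,\tilde v_k]$ satisfies $Z=\widehat YB+A_0ZT$ for some $B$ and some strictly upper triangular $T\in\mathbb C^{k\times k}$. Let $Z_1$ denote the first $p$ rows of $Z$. The rotated output has a basis $ZD$ with $Z_1D=I$, and the remaining rows of $ZD$ have norm at most $\tan\arcsin\delta\le2\delta$. Define

$$
[\Xi(z);\Phi(z)]=[-Z_1T;B]\,(I-zT)^{-1}D.
$$

Multiplying $Z_1(I-zT)=\widehat UB-(z-\Lambda)Z_1T$ by $(I-zT)^{-1}D$ gives the identity in (2.5). The block row of $ZD$ that belongs to $x_l$ is $\widehat Y_l\Phi(x_l)$. Thus $\|\Phi(x_l)\|\le4\sqrt k\,\delta$, and Lagrange interpolation gives the bound in (2.5).

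Finally, $\det(I-zT)=1$. By Jacobi's identity, the minors of order $p$ of $(I-zT)^{-1}$ are, up to sign, minors of order $k-p=m$ of $I-zT$. The Cauchy–Binet formula gives the last assertion. □

*Proof of Theorem 2.1(a).* If the assertion fails, Lemma 2.2 applies with $\delta=\varepsilon/C$. Let $\eta=\varepsilon/\sqrt{50pk}$ and $\Sigma=\varepsilon^2(UU^H+I/n)$. Then $\eta^2\widehat U\widehat U^H\le\Sigma\le I$. For $C$ large enough, $\|\Phi\|/\eta\le\tau:=1/(4p)$ on $E$.

Put $\Psi=[\Xi;\Phi/\eta]$. On $E$ we have $\Xi=(z-\Lambda)^{-1}(I-\widehat U\Phi)$, $\|\widehat U\Phi\|\le\tau$, and $\|\Xi^{-1}\|\le4$. Writing $\Psi=[I;\Phi\Xi^{-1}/\eta]\,\Xi$, we obtain

$$
\tfrac12\log\det\Psi^H\Psi+\log|\det(z-\Lambda)|\le p\tau+8p\tau^2\le1\quad\text{on }E.
$$

Now $\det\Psi^H\Psi$ is a sum of squared moduli of polynomials of degree at most $m$. Therefore $\frac12\log\det\Psi^H\Psi+h-kg$ is subharmonic off $E$ and bounded above at infinity. By the maximum principle it is at most 1.

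On the other hand, $[z-\Lambda,\eta\widehat U]\Psi=I$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $1\le\det K_\Sigma\,\det\Psi^H\Psi$. Hence $V_\Sigma\le kg+1$, i.e., $m+p\ge N(\varepsilon)$, a contradiction. □

### 2.2. Convergence Rate Bounds for the Arnoldi Method with Random Feedback.

Let $q\ge1$ and $\eta>0$. Draw a Gaussian matrix $W=[W_1,W_2]$ with $W_1\in\mathbb C^{(q-1)\times n}$ and $W_2\in\mathbb C^{(q-1)\times q}$. Let $w$ be a unit vector in $\ker W_2$, and set

$$
F=A-\eta YW_2^+W_1,\qquad \mathcal K=\operatorname{span}\{Yw,FYw,\dots,F^{m-1}Yw\}. \tag{2.7}
$$

For $q=1$ the matrix $W$ is empty and $F=A$. With $m$ products with $A$, the Arnoldi process gives an orthonormal basis of $\mathcal K$ and its image under $A$. In general, $F$ is not a function of $A$ and does not leave $\mathcal X$ invariant, so it lies outside the theory of [9].

We write $|\zeta|_t=(\mathbb E|\zeta|^t)^{1/t}$ for a random variable $\zeta$.

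**Lemma 2.3.** *Let $\Gamma\in\mathbb C^{(q-1)\times q}$ be Gaussian and $J=\det(\Gamma\Gamma^H)/q!$. Then $|J^{1/2}|_{10}$, $|J^{-1/2}|_{10/3}$, and $|\,\|\Gamma^+\|_F|_{10/3}$ are at most $cq$.*

*Proof.* Let $\tau_j$ be independent gamma variables of shape $j$ and scale 1. Orthogonalizing the rows shows that $J$ is distributed as $\prod_{j=2}^q\tau_j/j$. Thus $\mathbb EJ^5=\prod_{j=2}^q\prod_{i=1}^4(1+i/j)\le q^{10}$. The second bound follows from $\mathbb E\tau_2^{-5/3}<\infty$ and

$$
\prod_{j=3}^q\mathbb E(\tau_j/j)^{-2}=\prod_{j=3}^q\frac{j^2}{(j-1)(j-2)}\le q^3.
$$

Finally, $\|\Gamma^+\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others. Each term is distributed as $1/\tau_2$, and Minkowski's inequality applies. □

We need a smooth cutoff $0\le\chi\le1$. It equals 1 where $|z|\le2$ and $\operatorname{dist}(z,E)\ge1/(2\kappa)$, and it is supported where $|z|\le3$ and $\operatorname{dist}(z,E)\ge1/(8\kappa)$. Mollification gives such a function with first and second derivatives bounded by $c\kappa^2$. We write $\bar\partial=\partial/\partial\bar z$, and integrals are taken with respect to area. Since $\chi=1$ near the eigenvalues of $\Lambda$, the Cauchy–Pompeiu formula gives

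$$
-\frac1\pi\int\bar\partial\chi\,(z-\Lambda)^{-1}=I. \tag{2.8}
$$

**Theorem 2.4.** *Let $(A,Y)\in\mathcal C$, $\eta(1+\|U\|)\le1/C$, and $\Sigma=\eta^2UU^H$. Assume that $m\ge2N_\Sigma$, or that $m\ge N_\Sigma$ and $\Lambda$ is as in Theorem 2.1(c). Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. Then $\|\Pi X\|\le C\eta$ with probability at least $0.99$.*

*Proof.* We drop the index $\Sigma$ and put

$$
\rho=\|\Pi X\|,\qquad\beta=\eta(1+\|U\|\rho).
$$

We show that $\mathbb E(\rho/\beta)\le C$. The constants in the estimates do not depend on the constant in the hypothesis, provided that the latter is large enough.

*Step 1: the kernel.* Define

$$
M_0(z)=[z-A,-\eta Y],\qquad M(z)=[M_0(z);W].
$$

Since $N<\infty$, the matrix $K(z)$ is nonsingular off $E$. With $[\Xi;\Phi]=[z-\Lambda,-\eta U]^+$ we have

$$
M_0\,[X\Xi+\eta RY\Phi;\Phi]=X. \tag{2.9}
$$

The range of $M_0$ also contains $\ker P$, so $M_0$ has full row rank off $E$. Let $Q(z)$ be an orthonormal basis of its $q$-dimensional kernel, and let $Q_1$ denote the first $n$ rows of $Q$. For each $z$ the matrix $WQ(z)$ is Gaussian. We denote the corresponding variable of Lemma 2.3 by $J(z)$.

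For $q\ge2$, the pairs $(z,W)$ for which $WQ(z)$ is rank deficient form an analytic set of complex codimension 2. Its projection to the space of matrices $W$ has measure zero. Almost surely, therefore, $M(z)$ has full row rank and a one-dimensional kernel for all $z\notin E$.

Let $d=1/(16\kappa m^2)$ and $\Omega=\{z:\operatorname{dist}(z,E)>d\}\cup\{\infty\}$. On $\overline\Omega$ we have $\eta\|RY\|\le\eta\kappa/d\le1/(4q)$, so (2.9) gives

$$
\|M_0^+X\|_F^2\le4\operatorname{tr}K^{-1}. \tag{2.10}
$$

Away from the spectrum of $A$, the kernel of $M_0$ has the basis $B(z)=[\eta(z-A)^{-1}Y;I_q]$. Put $\varphi=\log\det B^HB$. We have $(z-A)^{-1}Y=X(z-\Lambda)^{-1}U+RY$. Omitting the last term changes $\|Ba\|$ by at most $\|a\|/(4q)\le\|Ba\|/(4q)$ for every vector $a$, and hence changes $\varphi$ by at most 1. By (2.4),

$$
\sum_jG(z,\lambda_j)-\tfrac12\varphi(z)\le V(z)+\tfrac12\quad\text{on }\overline\Omega. \tag{2.11}
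$$

We call the set where $d\le\operatorname{dist}(z,E)\le1/(2\kappa)$ or $|z|\ge2$ the *rim*. It contains $\partial\Omega$ and the support of $\nabla\chi$. On the rim $\|(z-\Lambda)^{-1}\|\le2\kappa$, and consequently

$$
0\le\varphi\le1,\qquad\operatorname{tr}K^{-1}\le C,\qquad\eta\|\Pi(z-A)^{-1}Y\|\le C\beta. \tag{2.12}
$$

*Step 2: kernel vectors are close to $\mathcal K$.* Let $a(z)\in\mathbb C^q$ be the vector of signed maximal minors of $WB(z)$, divided by $\sqrt{q!}$. Then $s=Ba=[\xi;a]$ is rational in $z$ and spans $\ker M$. If $B=QT$, then $\sqrt{q!}\,s$ equals $(\det T)\,Q$ times the vector of signed maximal minors of $WQ$. Hence

$$
\|s\|^2=e^{\varphi}J. \tag{2.13}
$$

Since $\det M_0M_0^H=|\det(z-A)|^2e^\varphi$, the function $\det(z-\Lambda)\,s(z)$ is bounded near each $\lambda_j$. It is thus holomorphic off $E$.

The equation $W_1\xi+W_2a=0$ gives $a=(w^Ha)w-W_2^+W_1\xi$. Substituting this into $(z-A)\xi=\eta Ya$, we get

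$$
(z-F)\xi=\eta\,(w^Ha)\,Yw.
$$

As $a$ is bounded at infinity, the Neumann series shows that $\Pi\xi(z)=O(|z|^{-m-1})$. Define

$$
u=\beta^{-1}\|\Pi\xi\|\exp\Big(mg-\sum_jG(\cdot,\lambda_j)\Big)=\beta^{-1}\|\det(z-\Lambda)\,\Pi\xi\|\,e^{mg-h}.
$$

Then $\log u$ is subharmonic off $E$, and $u$ vanishes at infinity. On $\partial\Omega$ we have $mg\le1/4$ by (2.1), so (2.12) and (2.13) give $u\le CJ^{1/2}$ there.

At a point of $\Omega$, the subharmonic function $u^{10}$ is at most its mean over $\partial\Omega$ with respect to harmonic measure. This measure is not random. Taking expectations and using Lemma 2.3, we obtain the first of the bounds

$$
|u(z)|_{10}\le C,\qquad\frac{\|\Pi\xi\|}{\|s\|}\le2\beta\,u\,J^{-1/2}e^{V-mg}\qquad(z\in\Omega). \tag{2.14}
$$

The second follows from (2.11) and (2.13).

*Step 3: $X$ is nearly an integral of kernel vectors.* Let $L(z)$ consist of the first $n$ columns of $M(z)^+$. Put $\Psi=LX=[\Psi_1;\Psi_2]$, where $\Psi_1$ has $n$ rows. This function is smooth off $E$ and satisfies $M\Psi=[X;0]$ and $s^H\Psi=0$. Applying $\bar\partial$ to these two identities gives

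$$
M\bar\partial\Psi=0,\qquad s^H\bar\partial\Psi=-(s')^H\Psi.
$$

Differentiating $Ms=0$ shows that the component of $s'$ orthogonal to $s$ is $-L\xi$. Therefore $\bar\partial\Psi=s\,(L\xi)^H\Psi/\|s\|^2$. Since $s$ lies in the range of $Q$,

$$
\|\Pi\bar\partial\Psi_1\|\le\frac{\|\Pi\xi\|}{\|s\|}\,\|LQ_1\|_F\,\|LX\|_F. \tag{2.15}
$$

We multiply (2.8) by $X$, substitute $X(z-\Lambda)^{-1}=\Psi_1-\eta(z-A)^{-1}Y\Psi_2$, and integrate by parts:

$$
X=\frac1\pi\int\chi\,\bar\partial\Psi_1+\frac\eta\pi\int\bar\partial\chi\,(z-A)^{-1}Y\Psi_2. \tag{2.16}
$$

To estimate $L$, fix a vector $b$ and let $\psi=M_0^+b$. The matrix $M$ maps $\psi-Q(WQ)^+W\psi$ to $[b;0]$, so the norm of this vector bounds $\|Lb\|$. As $Q^H\psi=0$, the vector $W\psi$ is independent of $WQ$. Lemma 2.3 gives $|\,\|Lb\|\,|_{10/3}\le C\|\psi\|$. Summing over columns, we get, for every fixed matrix $D$,

$$
\big|\,\|LD\|_F\big|_{10/3}\le C\|M_0^+D\|_F. \tag{2.17}
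$$

Now apply $\Pi/\beta$ to (2.16) and take norms and expectations. The second integral contributes at most $C$, by (2.10), (2.12), and (2.17). For the first one we use (2.14), (2.15), and Hölder's inequality with the exponents $10,\frac{10}3,\frac{10}3,\frac{10}3$. With $\omega=\|M_0^+Q_1\|_F$, the result is

$$
\mathbb E(\rho/\beta)\le C+C\int\chi\,\omega\,e^{V-mg}\,(\operatorname{tr}K^{-1})^{1/2}. \tag{2.18}
$$

*Step 4: the integral is bounded.* Direct differentiation gives

$$
\tfrac14\Delta\log\det M_0M_0^H=\operatorname{tr}\left((M_0M_0^H)^{-1}M_0'\,QQ^H(M_0')^H\right)=\omega^2.
$$

We have $\log\det M_0M_0^H=2\log|\det(z-A)|+\varphi$. Integration by parts and (2.12) yield

$$
\int\chi\,\omega^2=\pi p+\tfrac14\int\varphi\,\Delta\chi\le C.
$$

By the Cauchy–Schwarz inequality, it remains to prove

$$
\int\chi\,e^{2V-2mg}\operatorname{tr}K^{-1}\le C. \tag{2.19}
$$

The product $\det K\operatorname{tr}K^{-1}$ is the sum of the squared moduli of the minors of order $p-1$ of $[z-\Lambda,\eta U]$. Thus $\log\operatorname{tr}K^{-1}-2V$ is subharmonic off $E$ and tends to $-\infty$ at infinity. By (2.1) and (2.4), its boundary values are at most $\log(p\kappa^2)+1$. Hence

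$$
\operatorname{tr}K^{-1}\le e\,p\kappa^2e^{2V}. \tag{2.20}
$$

If $m\ge2N$, then $4V-2mg\le4$, and (2.20) gives (2.19).

In the other case $V\le mg+1$. Also $g\le2\sqrt\kappa$ on the support of $\chi$. On this support, (2.20) and the eigenvector assumption give

$$
\operatorname{tr}K^{-1}\le C\sum_j\min\left\{|z-\lambda_j|^{-2},\,e^{4m\sqrt\kappa}\right\}.
$$

Each minimum has integral at most $cm\sqrt\kappa$ over $|z|\le3$, so (2.19) holds again.

By (2.18) and Markov's inequality, $\rho\le C\eta(1+\|U\|\rho)$ with probability at least $0.99$. The hypothesis makes the coefficient of $\rho$ on the right at most $1/2$, and the theorem follows. □

*Proof of Theorem 2.1(b) and (c).* The method has three stages.

1. Draw a Gaussian $\Gamma\in\mathbb C^{n\times p}$ and form $\widehat Y=[Y,\Gamma/\|\Gamma\|_F]/(2\kappa)$.
2. Compute the subspace $\mathcal K$ of (2.7) for the block $\widehat Y$ and $\eta=200\kappa p^2\varepsilon$.
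3. Minimize $\|AZ-ZT\|$ over all $Z$ with $p$ orthonormal columns in $\mathcal K$ and all $T$ that satisfy the conditions on $\Lambda$ in (2.1). Return the range of $Z$, or any $p$-dimensional subspace if $\dim\mathcal K<p$.

The last stage is a minimization over a compact set and needs no further products.

We have $\|(I-P)\widehat Y\|\le1$. The wanted part of $\widehat Y$ is $\widehat U=[U,U']/(2\kappa)$ with $U'=X^HP\Gamma/\|\Gamma\|_F$, and $\|\widehat U\|\le1+\|U\|$. Since $X^HPX=I$, all singular values of $X^HP$ are at least 1. The smallest singular value of $X^HP\Gamma$ is therefore at least that of a Gaussian $p\times p$ matrix. In the latter, the squared distance from each row to the span of the others is exponentially distributed. So this singular value is at least $1/(10p)$ with probability at least $0.99$. Also $\|\Gamma\|_F^2\le100np$ with probability at least $0.99$.

On these events $\eta^2\widehat U\widehat U^H\ge\varepsilon^2(UU^H+I/n)$. Monotonicity of $N_\Sigma$ and Theorem 2.4 give $\rho=\|\Pi X\|\le C\varepsilon<1$ with probability at least $0.97$.

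The polar factor $Z_0$ of $(I-\Pi)X$ satisfies $\|Z_0-X\|\le2\rho$. The pair $(Z_0,\Lambda)$ is admissible in stage 3, so the minimal residual $D=AZ-ZT$ has norm at most $4\rho$. We have

$$
(I-P)Z(z-T)^{-1}-R(z)Z=-R(z)D(z-T)^{-1}.
$$

We integrate this identity against $\bar\partial\chi$. The term $R(z)Z$ is holomorphic on the support of $\chi$ and contributes nothing, while (2.8) holds with $T$ in place of $\Lambda$. Thus $\|(I-P)Z\|\le C\|D\|\le C\varepsilon$, and the left-hand side bounds the error. □

If $A$ is Hermitian and $\mathcal X$ corresponds to its $p$ largest eigenvalues, stage 3 can be replaced by the Rayleigh–Ritz method on $\mathcal K$. Indeed, for any $Z$ with $p$ orthonormal columns, whose range makes the angles $\theta_j$ with $\mathcal X$,

$$
\kappa^{-1}\sum_j\sin^2\theta_j\le\operatorname{tr}\Lambda-\operatorname{tr}Z^HAZ\le2\sum_j\sin^2\theta_j.
$$

The leading Ritz vectors maximize the trace. Comparison with $Z_0$ bounds their error by $\sqrt{2p\kappa}\,\rho$.

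### 2.3. Sharpness of the Factor Two.

The factor 2 in Theorem 2.1(b) cannot be reduced for any method. Our example rests on the difference between pointwise domination and membership in an ideal, familiar from the Briançon–Skoda theorem [15].

**Theorem 2.5.** *Fix $p$. Let $E=[1/2,1]$, let $\Lambda$ be the upper triangular nilpotent Jordan block of order $p$, and fix $\kappa$ satisfying (2.1). Let $U=\varepsilon^{-1}(\Lambda-\varepsilon)^pe_p$ and $n\ge\varepsilon^{-10p}$. As $\varepsilon\to0$, the vector $U$ stays bounded. Every method with error at most $\varepsilon^{1-o(1)}$, with probability at least $0.1$ on each pair in $\mathcal C_0$, needs at least $(2-1/p-o(1))N(\varepsilon)$ products.*

*Proof.* Boundedness follows from $\Lambda^p=0$. Let $\ell=\log(1/\varepsilon)$. By Cramer's rule, two of the maximal minors of $[z-\Lambda,\varepsilon U]$ are $z^p$ and $\pm((z-\varepsilon)^p-z^p)$. One of them has modulus at least $\frac12(\varepsilon/2)^p$. Hence $V_\Sigma\le p\ell+O(1)$ for $|z|\le1/\ell$. For $|z|\ge1/\ell$, the maximum principle gives $V_\Sigma\le pG(z,0)\le O(\log\ell)\,g(z)$. Thus $N(\varepsilon)\le(p+o(1))\,\ell/g(0)$.

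We may assume $m\le2p\ell/g(0)$, and we apply Lemma 2.2. Write $\Phi=\sum_i\Phi_iz^i$. The Bernstein–Walsh inequality $\|\Phi(z)\|\le e^{kg(z)}\max_E\|\Phi\|$ and Cauchy's estimate on $|z|=1/\ell$ give

$$
\|\Phi_i\|\le\varepsilon^{1-o(1)}e^{mg(0)}\qquad(i<p).
$$

The identity in (2.5) implies $\sum_{i<p}\Lambda^i[U,U']\Phi_i=I$. We multiply this by $(\Lambda-\varepsilon)^{-p}$, whose norm is of order $\varepsilon^{1-2p}$. The terms with $U'$ are $o(1)$ by the choice of $n$, and $(\Lambda-\varepsilon)^{-p}U=e_p/\varepsilon$. Therefore $\varepsilon^{1-2p}\le\varepsilon^{-o(1)}e^{mg(0)}$, i.e., $m\ge(2p-1-o(1))\,\ell/g(0)$. □

## 3. Majorization-Type Bounds in Terms of Principal Angles.

The number $N(\varepsilon)$ depends on the orientation of the block relative to the eigenvectors. Majorization identifies the worst orientation. Let $d_1(z)\le\dots\le d_p(z)$ be the singular values of $z-\Lambda$. For normal $\Lambda$ they are the ordered distances $|z-\lambda_j|$. Let $u_1\le\dots\le u_p$ be the square roots of the eigenvalues of $UU^H+I/n$.

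**Theorem 3.1.** *The supremum of $N(\varepsilon)$ over all $U$ with prescribed singular values is*

$$
N^*=\sup_{z\in\mathbb C\setminus E}\frac{V^*(z)-1}{g(z)},\qquad V^*(z)=h(z)-\tfrac12\sum_{j=1}^p\log\left(d_j(z)^2+\varepsilon^2u_j^2\right). \tag{3.1}
$$

*If all $u_j$ are equal, replacing $\Lambda$ by $\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ does not decrease $N(\varepsilon)$.*

*Proof.* The Gelfand–Naimark theorem [3, section III.4] gives $\log S^\downarrow(B)+\log S^\uparrow(D)\prec\log S(BD)$ for nonsingular $B$ and $D$. Thus

$$
\log\left[\varepsilon u_1/d_1(z),\dots,\varepsilon u_p/d_p(z)\right]\prec\log S\left((z-\Lambda)^{-1}\Sigma^{1/2}\right).
$$

Applying the convex function $\log(1+e^{2t})$ and summing gives $V_\Sigma\le V^*$, also at the eigenvalues by continuity. For a given $z$, equality holds if $\Sigma$ and $(z-\Lambda)(z-\Lambda)^H$ have common eigenvectors in the same order. This proves (3.1). The last assertion follows in the same way from Weyl's majorization $\log[\,|z-\lambda_j|\,]\prec\log S(z-\Lambda)$. □

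We now take the setting of [9, Theorem 2.5]. The method is given only a subspace $\mathcal Y$, through an arbitrary basis, so the scaling in (2.2) is not supplied.

**Theorem 3.2.** *Fix $p$, $0<\alpha<1$, and $-1\le a<b<b'\le1$, and let $E=[a,b]$. Prescribe $n\ge1/\varepsilon$, eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_p\ge b'$, and angles with*

$$
1\ge\tan\theta_1\ge\dots\ge\tan\theta_p\ge\varepsilon^\alpha.
$$

*Consider all Hermitian $A$ with these largest eigenvalues and the others in $E$, and all $p$-dimensional $\mathcal Y$ with $\Theta(\mathcal X,\mathcal Y)=[\theta_1,\dots,\theta_p]$. The least number of products with which a method attains error at most $\varepsilon$, with probability at least $0.9$ on each such pair, is $(1+o(1))\,m_*$ as $\varepsilon\to0$, where*

$$
m_*=\max_{1\le i\le p}\ \frac1{g(\lambda_i)}\sum_{j=1}^p\log\min\left\{\frac{\tan\theta_j}{\varepsilon},\ \frac1{d_j(\lambda_i)}\right\}. \tag{3.2}
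$$

*Here $1/0=\infty$, and the $o(1)$ is uniform in $n$, the eigenvalues, and the angles.*

*Proof.* Let $\ell=\log(1/\varepsilon)$. Then $m_*$ is of exact order $\ell$, and $C=\varepsilon^{-o(1)}$ whenever $m=O(\ell)$.

We first show that (3.1) equals $(1+o(1))m_*$ if the numbers $\varepsilon u_j$ are replaced by numbers of the form $\varepsilon^{1+o(1)}\cot\theta_j$. At an eigenvalue $\lambda_i$, the value of $V^*$ differs by $o(\ell)$ from the sum in (3.2). Next, let $\lambda_i$ be the eigenvalue nearest to $z$. If $|z-\lambda_i|\le1/\ell$, then $d_j(z)\ge d_j(\lambda_i)/2$, so $V^*(z)\le V^*(\lambda_i)+O(1)$, while $g(z)=g(\lambda_i)+o(1)$. Otherwise $V^*(z)\le\sum_jG(z,\lambda_j)\le O(\log\ell)\,g(z)$ by the maximum principle. This proves the assertion.

For any basis $Y$ of $\mathcal Y$, the tangent formula used in [9] gives

$$
\tan\Theta(\mathcal X,\mathcal Y)=S\left((I-P)YU^{-1}\right). \tag{3.3}
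$$

If $U$ has singular values $\cot\theta_j$, all pairs in $\mathcal C_0$ thus have the prescribed angles. Theorem 2.1(a), with tolerance $C\varepsilon$, and Theorem 3.1 give the lower bound.

For the upper bound, we find a suitable scaling with $o(\ell)$ products. By the classical bound reproduced in [9, Theorem 2.6], $\lceil\sqrt\ell\,\rceil$ block Lanczos steps give Ritz values $\mu_j$ with $|\lambda_j-\mu_j|\le e^{-c_0\sqrt\ell}$, for a fixed $c_0>0$ and small $\varepsilon$. Let $r=\lceil\ell^{3/4}\rceil$ and $f(z)=\prod_j(z-\mu_j)^r$. For small $\varepsilon$ we have $|f(\lambda_j)|\le\varepsilon^2$, and $(2\kappa)^{-pr}\le|f|\le2^{pr}$ on $E$. Every $y\in\mathcal Y$ satisfies $\|Py\|\le\|(I-P)y\|/\varepsilon$, so

$$
(2\kappa)^{-pr}\|(I-P)y\|\le\|f(A)y\|\le2^{pr+1}\|(I-P)y\|.
$$

With $p^2r$ products we find a basis $Y$ of $\mathcal Y$ for which $(2\kappa)^{pr}f(A)Y$ has orthonormal columns. The singular values of $(I-P)Y$ then lie in $[\varepsilon^{o(1)},1]$. Hence (2.2) holds, and by (3.3) the singular values of $U$ are $\varepsilon^{o(1)}\cot\theta_j$. Theorem 2.1(c), with tolerance $\varepsilon/C$, and Theorem 3.1 complete the proof. □

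### 3.1. Comparison with the Block Lanczos Bounds.

Let $\xi_i=(\lambda_i-b)/(\lambda_i-a)$. Then $e^{-g(\lambda_i)}=(1-\sqrt{\xi_i})/(1+\sqrt{\xi_i})$ is the usual Chebyshev factor. Theorems 2.1 and 2.4 of [9] imply that the block Krylov subspace of degree $k$ contains a $p$-dimensional subspace whose largest angle to $\mathcal X$ has tangent at most

$$
\tan\theta_1\Big/T_k\!\left(\frac{1+\xi_p}{1-\xi_p}\right),
$$

where $T_k$ is the Chebyshev polynomial. This guarantees the tolerance $\varepsilon$ after about $p\log(\tan\theta_1/\varepsilon)/g(\lambda_p)$ products, however small the other angles are. Under the assumptions of Theorem 3.2, the optimal cost is as follows.

| Wanted eigenvalues | Asymptotic value of $m_*\,g(\lambda_p)$ |
|---|---|
| all equal | $\sum_j\log(\tan\theta_j/\varepsilon)$ |
| mutual distances of order $\delta\to0$ | $\log(\tan\theta_1/\varepsilon)+\sum_{j\ge2}\log\min\{\tan\theta_j/\varepsilon,\,1/\delta\}$ |
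| fixed and distinct | $\log(\tan\theta_1/\varepsilon)$ |

For a multiple eigenvalue, the cost is thus governed by the product of the tangents, which is one of the quantities controlled by the multiplicative bound of [9]. As the eigenvalues separate, the smaller angles gradually cease to matter in the worst case. The block Lanczos count is optimal for a multiple eigenvalue with equal angles, and it can be $p$ times too large otherwise.

The block Lanczos method keeps other advantages. Its products can be computed $p$ at a time, it has a short recurrence, and it stays real for real data. Our bounds count only products, and the method (2.7) uses complex random vectors and full orthogonalization.

## Conclusions.

Under resolvent bounds, the cost of improving a normalized, not yet converged block is governed by the determinant of $(z-\Lambda)(z-\Lambda)^H+\varepsilon^2(UU^H+I/n)$. In large dimension, and up to $p$ products and polynomial factors in the tolerance, it gives the worst-case cost exactly for well-conditioned wanted eigenvectors and within a sharp factor 2 otherwise. One Krylov sequence with random feedback attains these bounds. An exact formula for ill-conditioned or defective $\Lambda$, and an upper bound in real arithmetic, are not obtained here.
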